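\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\AV}{AVar}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{alg}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Efficiency Limits of Moment Estimators]
{Efficiency Limits of Moment Estimators for Random Diagonal Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Guo, Nie and Yang learn a mixture of $r$ diagonal Gaussians in $\R^d$ from incomplete moment tensors, with an error bounded by an unspecified multiple of the moment error. We study how small the error can be. The order $m\ge3$ is fixed, the means are standard normal, the variances are i.i.d.\ with finite moments, and the weights are comparable. The sample size tends to infinity first, and then the dimension. When $rd/\binom dm\to\alpha<1$, we prove explicit lower bounds on the asymptotic variance of the estimated weights and means. They hold for every differentiable, locally consistent function of the moments up to order $m$. The local least squares solutions of Guo, Nie and Yang, taken with orders $m$ and $m-1$, attain them. The bounds match the Cram\'er--Rao bounds for labelled samples exactly when $\alpha=0$. For the variances the loss starts earlier: when $r/\binom d{m-2}\to\gamma<1$, the least relative excess is $\gamma/(1-\gamma)$ up to explicit constant factors.
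\end{abstract}

\maketitle

\section{Introduction}

A diagonal Gaussian mixture draws a label $j\in[r]$ with probability $\omega_j$ and then a vector $y\sim\mathcal N(\mu_j,\Sigma_j)$ in $\R^d$, where $\Sigma_j=\diag(\sigma_{j1}^2,\ldots,\sigma_{jd}^2)$. The parameters are to be estimated from $N$ independent copies of $y$, without the labels. Let
\[
\phi_l(x):=\Big(\prod_{a\in S}x_a\Big)_{S\subseteq[d],\,|S|=l}
\]
list the entries of $x^{\otimes l}$ with distinct indices. The coordinates within a component are independent, so
\begin{equation}\label{eq:F}
F_l:=\E[\phi_l(y)]=\omega_1\phi_l(\mu_1)+\cdots+\omega_r\phi_l(\mu_r).
\end{equation}
Guo, Nie and Yang \cite{GNY24} decompose the incomplete tensor $F_m$ by generating polynomials, and then obtain the parameters from a sequence of least squares problems. They prove that a small error $\eps$ in the moments causes an error $O(\eps)$ in the parameters \cite[Theorem~5.2]{GNY24}.

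The constant in $O(\eps)$ decides how many samples are needed for high accuracy, and it appears to leave room for improvement. The weights and means are computed without any moment that has a repeated index. The least squares problems also ignore the strong correlations among sample moments. In this paper we find the best possible asymptotic variance for the weights and means of a random mixture, and show that neither choice costs anything to leading order. What remains is a loss shared by all regular moment estimators, which grows with the ratio of the $rd$ unknown mean coordinates to the $\binom dm$ entries of $F_m$.

\subsection*{Related Work}
Moment tensors give learning algorithms for spherical \cite{HK13}, diagonal \cite{GNY22,GNY24} and general \cite{GHK15} Gaussian mixtures. These works bound the error from above. Doss et al.\ \cite{DWYZ} find minimax rates for high dimensional location mixtures with a bounded number of components.

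Hansen \cite{Han82} showed that the best weighting of given moments is their inverse covariance. The resulting matrix formula does not display its dependence on $d$ and $r$. Zhang et al.\ \cite{ZMXS} use one weight for each order, and bound the gap to Hansen's estimator under structural conditions. The closest result that we know is due to Balanov, Bendory and Edidin \cite{BBE}. For a fixed model with known noise covariance, they use Hermite expansions to prove that moment estimators, even unweighted ones, approach the efficiency of maximum likelihood as the signal-to-noise ratio tends to zero. We also use Hermite expansions and ratios of traces. Here, however, the signal-to-noise ratio per coordinate is fixed, the variances are unknown, and $r$ may grow polynomially with $d$. We know of no earlier evaluation of the efficiency in this regime.

Bryson, Vershynin and Zhao \cite{BVZ} proved the Marchenko--Pastur law for independent columns $\phi_l(\mu_j)$. We need inverses of Gram matrices whose columns come in dependent blocks. For this we adapt the barrier method of \cite{BSS,SV}, including the regularity shifts of Chafa\"i and Tikhomirov \cite{CT}.

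\subsection*{Contributions}
Let $\rho_\omega,\rho_\mu,\rho_\Sigma$ be the asymptotic variances ($N\to\infty$) of the estimated weights, means and variances, divided by their optimal values for labelled samples. Section~\ref{sc:pre} defines these ratios, the random model and the class of regular estimators. Let $s$ be the expectation of $\sigma_{ja}^2$, and let $\chi:=r^{-2}\sum_j\omega_j^{-1}$, which is $1$ for equal weights. Suppose that $rd/\binom dm\to\alpha\in[0,1)$ as $d\to\infty$, and put
\begin{equation}\label{eq:const}
\begin{gathered}
c_l:=(1+s)^l-1-ls,\qquad \kappa:=\frac{\alpha}{m(1-\alpha)},\qquad \nu:=\frac{\alpha}{m-\alpha},\\
\Gamma:=\nu\big(c_{m-1}+(m-1)\kappa c_m\big).
\end{gathered}
\end{equation}
Theorem~\ref{thm:main} shows that the least values of $\rho_\omega$ and $\rho_\mu$ over regular estimators of order $m$ are
\begin{equation}\label{eq:rhostar}
\rho_\omega^*:=1+\chi m^2\Gamma,\qquad
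\rho_\mu^*:=1+\frac{\chi}{s}\,(\kappa c_m+\Gamma),
\end{equation}
up to terms that tend to zero in probability. The local least squares solutions of \cite{GNY24}, with orders $m$ and $m-1$, attain both values.

Theorem~\ref{thm:var} treats the variances. If $r/\binom d{m-2}\to\gamma\in[0,1)$, every regular estimator has $\rho_\Sigma\ge1+\chi s^{m-2}\gamma/(1-\gamma)$ asymptotically, and least squares matches the excess up to a constant factor. In particular, all parameters are estimated efficiently when $r=o(d^{m-2})$.

Section~\ref{sc:jac} proves the random matrix estimates. Section~\ref{sc:mean} applies them to the weights and means, and Section~\ref{sc:var} to the variances.

\section{Preliminary}\label{sc:pre}

\subsection*{Notation}
Put $n_l:=\binom dl$ and $K:=\binom{d-1}{m-1}=mn_m/d$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$, and $\preceq$ is the semidefinite order. A vector $p\in\R^{n_l}$ is identified with the multilinear form $p(x)=p^T\phi_l(x)$. The $n_l\times d$ Jacobian of $\phi_l$ is $J_l(x)$. Since $\phi_l(x)$ is a coordinate projection of $x^{\otimes l}$,
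\begin{equation}\label{eq:size}
\|\phi_l(x)\|\le\|x\|^l,\qquad \|J_l(x)\|\le l\|x\|^{l-1}.
\end{equation}
Expectation and variance under the $j$th component are $\E_j$ and $\Var_j$.

An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(d^{-C})$ for every $C$. We write $U\lesssim V$ if $|U|\le d^\eps V$ w.o.p.\ for every $\eps>0$. Such bounds will be uniform in all indices, so polynomially many of them can be combined. The symbol $o_P(1)$ denotes convergence to zero in probability as $d\to\infty$.

\subsection*{The model}
Fix $m\ge3$ and let $r=r(d)\ge2$. We assume throughout:
\begin{itemize}
\item[(A1)] the means $\mu_j$ are independent $\mathcal N(0,I_d)$ vectors;
\item[(A2)] the variances $\sigma_{ja}^2$ are i.i.d.\ and independent of the means, with a fixed law on $(0,\infty)$ whose moments are all finite;
\item[(A3)] the weights are deterministic, and $C_0^{-1}\le r\omega_j\le C_0$ for a constant $C_0$.
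\end{itemize}
We write $s:=\E\sigma_{ja}^2$ and $s_2:=\E\sigma_{ja}^4$. Standard normal components, and variances that are squares of normal variables, also appear in the experiments of \cite{GNY24}.

\subsection*{Regular estimators}
Fix a realization $\theta=(\omega,\mu,\Sigma)$. Let $M(\theta)$ list \emph{all} moments of orders $1,\ldots,m$, and let $\widehat M$ list the sample moments. A \emph{regular estimator of order $m$} of $(\omega,\mu)$ is a statistic $h(\widehat M)$ such that $h$ is differentiable at $M(\theta)$ and
\begin{equation}\label{eq:reg}
h(M(\theta'))=(\omega',\mu')\quad\text{for all parameters $\theta'$ near $\theta$}.
\end{equation}
Regular estimators of the variances are defined in the same way. The map $h$ may depend on $\theta$. The class therefore contains every smooth local solution of a weighted moment matching problem, including one that uses the true optimal weights.

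By the delta method, $\sqrt N$ times the error has a centered normal limit. Let $\AV$ denote the trace of its covariance, and define
\[
\rho_\omega:=\frac{\sum_j\omega_j^{-1}\AV(\hat\omega_j)}{r-1},\quad
\rho_\mu:=\frac{\sum_j\omega_j\AV(\hat\mu_j)}{\sum_{j,a}\sigma_{ja}^2},\quad
\rho_\Sigma:=\frac{\sum_{j,a}\omega_j\AV(\hat\sigma_{ja}^2)}{2\sum_{j,a}\sigma_{ja}^4}.
\]
The denominators are the Cram\'er--Rao bounds for labelled samples. They are attained by the frequency, sample mean and sample variances of each class.

\subsection*{Concentration}
By hypercontractivity \cite{Jan97}, a polynomial $P$ of bounded degree in standard normal variables satisfies $P\lesssim(\E P^2)^{1/2}$. We also use the Gaussian Poincar\'e inequality $\Var P\le\E\|\nabla P\|^2$.

Let $T_1,T_2,\ldots$ be adapted $k\times k$ matrices with $0\preceq T_i\preceq bI$, and let a bar denote conditional expectation given the past. Tropp \cite{Tro11} shows that $\E\tr\exp\sum_{i\le j}(uT_i-\log\overline{e^{uT_i}})\le k$. For $u=\eps/b$ with $0<\eps\le1$, we have $\log\overline{e^{uT_i}}\preceq b^{-1}(e^\eps-1)\bar T_i\preceq u(1+\eps)\bar T_i$. Markov's inequality gives
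\begin{equation}\label{eq:mart}
\mathbb P\Big(\lambda_{\max}\Big(\sum_{i\le j}\big(T_i-(1+\eps)\bar T_i\big)\Big)\ge\eps\Big)\le ke^{-\eps^2/b}.
\end{equation}

\begin{lemma}\label{lem:avg}
Let $W_1,\ldots,W_r$ be independent positive semidefinite $n\times n$ matrices, where $n,r\le d^{O(1)}$ and $\|\E W_j\|=O(1)$. Suppose that each moment of the entries is uniformly bounded, and that at most $D\ge1$ entries in each row are not identically zero. Then
\[
\Big\|\sum_j(W_j-\E W_j)\Big\|\lesssim\sqrt{rD}+D .
\]
\end{lemma}

\begin{proof}
Row sums give $\|W_j\|\lesssim D$. Replace $W_j$ by zero when $\|W_j\|>b:=d^\eps D$. This changes nothing w.o.p., and it changes the means by $O(d^{-C})$ for every $C$. Now $\E W_j^2\preceq b\,\E W_j$, so $v:=\|\sum_j\E(W_j-\E W_j)^2\|=O(rb)$. The matrix Bernstein inequality \cite{Tro12} bounds the probability of a deviation $x$ by $2n\exp(-x^2/(2v+2bx/3))$, which proves the lemma.
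\end{proof}

\section{Jacobians of Incomplete Symmetric Tensors}\label{sc:jac}

For $x\sim\mathcal N(0,I_d)$, let $X=X(x)$ be one of the $n\times k$ matrices
\begin{equation}\label{eq:X}
\frac{J_m(x)}{\sqrt K}\quad(n=n_m,\ k=d),\qquad
\frac{\phi_l(x)}{\sqrt{n_l}}\quad(n=n_l,\ k=1,\ 1\le l<m).
\end{equation}
In each case $k^2/n=O(1/d)$, because $m\ge3$. Put $\tau:=k/n$. We record three properties of $X$.

First, multilinear monomials are orthonormal, so $\E XX^T=\tau I$. For a fixed matrix $A$ of polynomial size, hypercontractivity applied to the entries of $AX$ gives
\begin{equation}\label{eq:P1}
\|AX\|_F^2\lesssim\tau\|A\|_F^2 .
\end{equation}

Second,
\begin{equation}\label{eq:P2}
X^TX\succeq(1-o(1))I\quad\text{w.o.p.}
\end{equation}
Indeed, the elementary symmetric polynomial of degree $l$ in at least $d-2$ of the $x_a^2$ has variance $O(d^{2l-1})$. Its relative deviation from its mean is therefore $\lesssim d^{-1/2}$. This settles the case $k=1$. For the Jacobian, it shows that the diagonal entries of $X^TX$ equal $1$ up to errors $\lesssim d^{-1/2}$, and that the other entries equal $\frac{m-1}{d-1}x_ax_b$ up to errors $\lesssim d^{-3/2}$. Hence $\|X^TX-I-\frac{m-1}{d-1}xx^T\|\lesssim d^{-1/2}$.

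Third, uniformly over symmetric $A$ with $\|A\|\le1$,
\begin{equation}\label{eq:P3}
\Var\big(k^{-1}\tr X^TAX\big)=O(1/d).
\end{equation}
For $k=1$ this follows from \eqref{eq:size} and the Poincar\'e inequality. The Jacobian case reduces to this one, since each column of $J_m(x)$ is the image of $\phi_{m-1}(x)$ under a fixed contraction.

\begin{lemma}\label{lem:gram}
Let $X_j=X(\mu_j)$ be as in \eqref{eq:X}, and let $G$ be the block matrix $(X_i^TX_j)_{i,j\le r}$. Suppose that $rk/n\to\xi\in[0,1)$.
\begin{itemize}
\item[(i)] For every $\eta>0$, w.o.p.\ $\|G^{-1}\|=O(1)$ and $(G^{-1})_{jj}\preceq(\frac1{1-\xi}+\eta)I$ for all $j$.
\item[(ii)] $\sum_j\|(G^{-1})_{jj}-\frac1{1-\xi}I\|_1=o_P(rk)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Fix $t>1/(1-\xi)$ and $0<z_*<1/t-\xi/(t-1)$. We prove that w.o.p.
\begin{equation}\label{eq:goal}
G\succeq z_*I,\qquad (G^{-1})_{rr}\preceq\frac{1}{z_*(t-1)}I .
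\end{equation}
This suffices, because the blocks are exchangeable and $z_*(t-1)$ can be taken arbitrarily close to $1-\xi$.

Let $H_j:=\sum_{i\le j}X_iX_i^T$, and let $G_j$ be the Gram matrix of the first $j$ blocks. Call $z>0$ \emph{admissible at time $j$} if $G_j-zI$ is positive definite. Suppose that $z$ is admissible at time $j-1$, and put $R=(zI-H_{j-1})^{-1}$. The Schur complement of $G_{j-1}-zI$ in $G_j-zI$ is $z(X_j^TRX_j-I)$. Thus, if $X_j^TRX_j\succeq tI$, then $z$ is admissible at time $j$, and the Woodbury formula gives
\begin{equation}\label{eq:wood}
(zI-H_j)^{-1}\succeq R-\frac{RX_jX_j^TR}{t-1}.
\end{equation}

\emph{The barrier.} Choose $\eps\in(0,1)$ so small that $z_0:=1/(t+2\eps)$ satisfies
\[
z_0-(1+\eps)^2\xi/(t-1)>z_*+2\eps .
\]
Put $\delta:=(1+\eps)^2\tau/(t-1)$ and $\Lambda:=d^{1/4}n$. We construct numbers $z_j\ge z_*$, admissible at time $j$, such that $R_j:=(z_jI-H_j)^{-1}$ has $\tr R_j^2\le\Lambda$. This holds for $j=0$ when $d$ is large.

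At step $j$, put $z_j':=z_{j-1}-\delta$ and $Q_j:=(z_j'I-H_{j-1})^{-1}$. The step \emph{succeeds} if
\[
z_j'\ge z_*+\eps\quad\text{and}\quad X_j^TQ_jX_j\succeq tI .
\]
In that case let $z_j$ be the largest $z\in[z_*,z_j']$ with $\tr(zI-H_j)^{-2}\le\Lambda$. The point $z_*$ qualifies, because every eigenvalue of $H_j$ is zero or exceeds $z_*+\eps$. If the step fails, stop and set all later $Q_i$ to zero. In either case $Q_j$ depends only on $X_1,\ldots,X_{j-1}$.

Whenever step $j$ is reached, $\delta\|R_{j-1}\|\le\delta\sqrt\Lambda=O(d^{-3/8})$. Therefore
\[
\tr Q_j^2\le2\Lambda,\qquad Q_j-R_{j-1}=\delta Q_j^2(I-\delta R_{j-1})\succeq\frac{\delta}{1+\eps}Q_j^2 .
\]
Define
\[
Z_i:=\frac{Q_iX_iX_i^TQ_i}{t-1},\qquad \bar Z_i:=\frac{\tau Q_i^2}{t-1},\qquad U_j:=\sum_{i\le j}\big(Z_i-(1+\eps)\bar Z_i\big).
\]
The derivative of $(zI-H_i)^{-1}$ in $z$ is $-(zI-H_i)^{-2}$. Lowering $z_i'$ to $z_i$ thus increases this resolvent, and increases its trace by at least $\Lambda(z_i'-z_i)$. Together with \eqref{eq:wood}, this shows that after $j$ successful steps
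\begin{equation}\label{eq:tele}
R_j\succeq R_0-U_j,\qquad \tr R_j\ge-\tr U_j+\Lambda\sum_{i\le j}(z_i'-z_i).
\end{equation}

\emph{The fluctuations.} We claim that w.o.p., for all $j<r$,
\begin{equation}\label{eq:U}
X_{j+1}^TU_jX_{j+1}\preceq\eps I,\qquad \tr U_j\le n .
\end{equation}
For $i\le j$ let $T_i:=X_{j+1}^TZ_iX_{j+1}$. Apply \eqref{eq:P1} first to $X_i$ and then to $X_{j+1}$. This gives $\|T_i\|\lesssim\tau^2\Lambda=O(d^{-3/4})$. Replace $T_i$ by zero when its norm exceeds $d^{-1/2}$. This changes nothing w.o.p. The mean of the truncated $T_i$, given $X_{j+1},X_1,\ldots,X_{i-1}$, is at most $X_{j+1}^T\bar Z_iX_{j+1}$. So \eqref{eq:mart} with $b=d^{-1/2}$ proves the first inequality. The second follows in the same way from the scalars $\tr Z_i/n\lesssim\tau\Lambda/n=O(d^{-3/4})$.

\emph{The induction.} Assume \eqref{eq:U}, and \eqref{eq:P2} for every block. Suppose that the first $j<r$ steps succeed. Each eigenvalue of $R_j$ is $1/z_j$ or negative, so $\tr R_j\le n/z_*$. By \eqref{eq:tele}, $\sum_{i\le j}(z_i'-z_i)=O(d^{-1/4})$. Hence $z_{j+1}'\ge z_0-r\delta-o(1)\ge z_*+\eps$. Moreover,
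\[
X_{j+1}^TQ_{j+1}X_{j+1}\succeq X_{j+1}^T(R_0-U_j)X_{j+1}\succeq(t+\eps-o(1))I .
\]
Thus every step succeeds. Now $z_r'\ge z_*$ is admissible at time $r$, and $G^{-1}\preceq(G-z_r'I)^{-1}$. The last diagonal block of the latter matrix is the inverse of a Schur complement that is at least $z_*(t-1)I$. This proves \eqref{eq:goal}.

(ii) We have $(G^{-1})_{jj}=(X_j^TP_jX_j)^{-1}$, where $P_j$ projects onto the orthogonal complement of the other blocks. This projection is independent of $X_j$, and its trace is $n-(r-1)k$ when $G$ is invertible. By \eqref{eq:P3},
\[
\frac1{rk}\sum_j\tr X_j^TP_jX_j=1-\xi+o_P(1).
\]
The inequality between arithmetic and harmonic means gives $\tr G^{-1}\ge rk(\frac1{1-\xi}-o_P(1))$. Combined with the upper bound in (i), this proves (ii).
\end{proof}

From now on $rd/n_m\to\alpha\in[0,1)$, so that $r/K$ and $r/n_{m-1}$ tend to $\alpha/m$. Form the block rows
\[
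J:=[J_m(\mu_j)]_{j\le r},\qquad Y:=[J_{m-1}(\mu_j)]_{j\le r},\qquad \Phi:=[\phi_{m-1}(\mu_j)]_{j\le r}.
\]
Lemma~\ref{lem:gram} applies to $J$ with $\xi=\alpha$ and to $\Phi$ with $\xi=\alpha/m$. In particular, w.o.p.
\begin{equation}\label{eq:inv}
\|(J^TJ)^{-1}\|+\|(\Phi^T\Phi)^{-1}\|=O(1/K).
\end{equation}
The matrix $B:=Y(J^TJ)^{-1}Y^T$ describes how errors made at order $m$ pass to order $m-1$. Although $Y$ and $J$ are built from the same vectors, $B$ is nearly scalar.

\begin{lemma}\label{lem:B}
W.o.p.\ $\|Y\|^2=O(K)$. Moreover, $\|B-(m-1)\kappa I\|_1=o_P(K)$.
\end{lemma}

\begin{proof}
Let $Y_j$ be the $j$th block of $Y$. Then $\E Y_jY_j^T=(m-1)I$, and the $(S,S')$ entry of $Y_jY_j^T$ vanishes when $S\cap S'=\emptyset$. Lemma~\ref{lem:avg} with $D=O(d^{m-2})$ gives $\|YY^T-(m-1)rI\|=o(K)$ w.o.p., which proves the first claim.

Put $G=J^TJ/K$. We work on the event that $\|G^{-1}\|=O(1)$ and all $\|\mu_j\|^2\le2d$. On it, $\|Y_j\|^2=O(d^{m-2})$ by \eqref{eq:size}. Write
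\[
B=\frac{YY^T}{K(1-\alpha)}+\frac1K\sum_jY_j\Big((G^{-1})_{jj}-\frac I{1-\alpha}\Big)Y_j^T+\sum_{i\ne j}B_{ij},
\]
where $B_{ij}:=K^{-1}Y_i(G^{-1})_{ij}Y_j^T$. The first term is $(m-1)\kappa I+o(1)$ in operator norm. The second has trace norm $o_P(r)$ by Lemma~\ref{lem:gram}(ii).

For the third, multiply the $\mu_j$ by independent uniform signs $\eps_j$. This preserves their law and the event above. It multiplies $(G^{-1})_{ij}$ by $(\eps_i\eps_j)^{m-1}$ and $Y_j$ by $\eps_j^{m-2}$, and hence $B_{ij}$ by $\eps_i\eps_j$. Averaging over the signs gives
\[
\E_\eps\Big\|\sum_{i\ne j}\eps_i\eps_jB_{ij}\Big\|_F^2\le2\sum_{i\ne j}\|B_{ij}\|_F^2=O(d^{-2})\,\|G^{-1}\|_F^2=O(r/d).
\]
The trace norm is at most $\sqrt{n_{m-1}}$ times the Frobenius norm, so the third term has trace norm $o_P(K)$.
\end{proof}

\section{Error Analysis for the Weights and Means}\label{sc:mean}

We first turn the estimation problem into an interpolation problem. Take a regular estimator of $(\omega,\mu)$. For $w=(u,v)$ with $u\in\R^r$ and $v=(v_1,\ldots,v_r)\in\R^{rd}$, consider the statistic
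\[
\sum_ju_j\hat\omega_j+\sum_j\omega_jv_j^T\hat\mu_j .
\]
Its linearization is a linear combination of sample moments. It is therefore the sample average of a polynomial $f_w(y)$ of degree at most $m$, its \emph{influence polynomial}, and the asymptotic variance is $\Var f_w(y)$.

Differentiate \eqref{eq:reg} in the weights, the means and the variances. The first derivative shows that $\E_jf_w-u_j$ does not depend on $j$, and we choose the constant term of $f_w$ to make it zero. Then $f_w$ is linear in $w$, and
\begin{equation}\label{eq:jet}
\E_jf_w=u_j,\qquad \E_j\nabla f_w=v_j,\qquad \E_j\partial_a^2f_w=0\qquad(j\in[r],\ a\in[d]).
\end{equation}

For any polynomial $f$, the Hermite expansion in each component gives
\begin{equation}\label{eq:herm}
\Var f(y)=\sum_j\omega_j(\E_jf-\E f)^2+\sum_j\omega_j\sum_{\beta\ne0}\frac{\sigma_j^{2\beta}}{\beta!}(\E_j\partial^\beta f)^2 .
\end{equation}
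Let $\cE(f)$ be the sum of the terms with $|\beta|\ge2$. The remaining terms are fixed by \eqref{eq:jet}, and they equal the variance for labelled samples. So $\cE(f_w)$ is the loss.

Give the space of all $w$ the norm $|w|^2:=\sum_jr\omega_j(u_j^2+\|v_j\|^2)$. For a nonnegative quadratic form $\mathcal Q$ and a subspace $V$, let $\Tr_V\mathcal Q$ be the sum of $\mathcal Q(w)$ over an orthonormal basis of $V$. If $V'$ has codimension $e$ in $V$, then
\begin{equation}\label{eq:codim}
\Tr_V\mathcal Q-e\max_{w\in V,\,|w|=1}\mathcal Q(w)\le\Tr_{V'}\mathcal Q\le\Tr_V\mathcal Q .
\end{equation}
The three subspaces
\[
V_1:=\{v=0\},\quad V_2:=\{u=0,\ v_j\in\R\mu_j\ \forall j\},\quad V_3:=\{u=0,\ v_j\perp\mu_j\ \forall j\}
\]
correspond to the weights, the lengths of the means and the directions of the means. Summing \eqref{eq:herm} over normalized coordinate vectors, we obtain
\begin{equation}\label{eq:rho}
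\rho_\omega=1+\frac r{r-1}\Tr_{V_1}\cE(f_w),\qquad
\rho_\mu=1+\frac{\Tr_{V_2}\cE(f_w)+\Tr_{V_3}\cE(f_w)}{r^{-1}\sum_{j,a}\sigma_{ja}^2}.
\end{equation}
The last denominator is $d(s+o_P(1))$.

Now let $f=p+q$, where $p$ and $q$ are multilinear forms of degrees $m$ and $m-1$. In the monomial basis, $\cE$ has the matrix $\sum_j\omega_jW_j$, where
\[
(W_j)_{T,T'}=\sum_{S\subseteq T\cap T',\,|S|\ge2}\sigma_j^{2S}\mu_j^{T\setminus S}\mu_j^{T'\setminus S}
\]
and $x^S:=\prod_{a\in S}x_a$. This entry vanishes unless $|T\cap T'|\ge2$. Its mean is $c_{|T|}$ for $T=T'$ and zero otherwise. Lemma~\ref{lem:avg}, applied to $r\omega_jW_j$, shows that simultaneously for all $p,q$,
\begin{equation}\label{eq:white}
r\big|\cE(p+q)-c_m\|p\|^2-c_{m-1}\|q\|^2\big|\lesssim\big(\sqrt{rd^{m-2}}+d^{m-2}\big)(\|p\|^2+\|q\|^2).
\end{equation}
The first factor on the right is $O(Kd^{-1/2})$.

For such $f$, the conditions \eqref{eq:jet} read $f(\mu_j)=u_j$ and $\nabla f(\mu_j)=v_j$. By Euler's identity they are equivalent to
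\begin{equation}\label{eq:sys}
\Phi^Tq=\ell,\qquad J^Tp=v-Y^Tq,\qquad\text{where }\ell_j:=mu_j-\mu_j^Tv_j .
\end{equation}
Solving these two systems in turn with least norm gives $f_w^\circ=p_w^\circ+q_w^\circ$, where
\[
q_w^\circ:=\Phi(\Phi^T\Phi)^{-1}\ell,\qquad p_w^\circ:=J(J^TJ)^{-1}(v-Y^Tq_w^\circ).
\]
By \eqref{eq:inv} and Lemma~\ref{lem:B}, w.o.p.
\begin{equation}\label{eq:crude}
\|p_w^\circ\|^2+\|q_w^\circ\|^2=O(1/K)\,(\|v\|^2+\|\ell\|^2).
\end{equation}
To state the sharp estimates, set $b_1:=m^2$, $b_2=b_3:=d$, and
\[
(\pi_1,\pi_1')=(\pi_2,\pi_2'):=\big((m-1)\chi\kappa\nu,\ \chi\nu\big),\qquad(\pi_3,\pi_3'):=(\chi\kappa,\ 0).
\]

\begin{lemma}\label{lem:up}
For $i=1,2,3$,
\[
\Tr_{V_i}\|p_w^\circ\|^2=b_i(\pi_i+o_P(1)),\qquad \Tr_{V_i}\|q_w^\circ\|^2=b_i(\pi_i'+o_P(1)).
\]
Both traces are $O(b_ir/K)$ w.o.p.
\end{lemma}

\begin{proof}
W.o.p.\ all $\|\mu_j\|^2$ equal $(1+o(1))d$. The last claim then follows from \eqref{eq:crude}.

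On $V_3$ we have $\ell=0$, so $q_w^\circ=0$ and $\|p_w^\circ\|^2=v^T(J^TJ)^{-1}v$. By Lemma~\ref{lem:gram}(ii), the trace of the form $v^T(J^TJ)^{-1}v$ on $V_2\oplus V_3$ is
\[
\sum_j\frac{\tr((J^TJ)^{-1})_{jj}}{r\omega_j}=\frac{rd}{K}\Big(\frac{\chi}{1-\alpha}+o_P(1)\Big)=d(\chi\kappa+o_P(1)).
\]
Its trace is $O(r/K)$ on $V_2$ and zero on $V_1$. This proves the case $i=3$, and also that
\begin{equation}\label{eq:small}
\Tr_{V_i}\|(J^TJ)^{-1/2}v\|^2=o(b_i)\qquad(i=1,2).
\end{equation}

Let $i\in\{1,2\}$. The unit vector of $V_i$ supported on component $j$ has $\ell_j^2=(1+o(1))b_i/(r\omega_j)$, and the other entries of $\ell$ vanish. Since $\|q_w^\circ\|^2=\ell^T(\Phi^T\Phi)^{-1}\ell$, Lemma~\ref{lem:gram} gives
\begin{equation}\label{eq:q}
\Tr_{V_i}\|q_w^\circ\|^2=b_i(\chi\nu+o_P(1)),\qquad\max_{w\in V_i,\,|w|=1}\|q_w^\circ\|^2=O(b_i/K).
\end{equation}
By the second estimate and Lemma~\ref{lem:B},
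\[
\big|\Tr_{V_i}(q_w^\circ)^TBq_w^\circ-(m-1)\kappa\Tr_{V_i}\|q_w^\circ\|^2\big|\le O(b_i/K)\,\|B-(m-1)\kappa I\|_1=o_P(b_i).
\]
Finally, $\|p_w^\circ\|$ differs from $((q_w^\circ)^TBq_w^\circ)^{1/2}$ by at most $\|(J^TJ)^{-1/2}v\|$. Minkowski's inequality and \eqref{eq:small} complete the proof.
\end{proof}

A different estimator could use other monomials, or enlarge $q$ in order to shrink $p$. The next lemma shows that neither helps.

\begin{lemma}\label{lem:low}
Let $\alpha>0$. For every regular estimator of $(\omega,\mu)$ and each $i$, there is a subspace $V_i'\subseteq V_i$ on which $f_w=p_w+q_w$, with multilinear forms of degrees $m$ and $m-1$, and
\[
\Tr_{V_i'}\|p_w\|^2\ge b_i(\pi_i-o_P(1)),\qquad \Tr_{V_i'}\|q_w\|^2\ge b_i(\pi_i'-o_P(1)).
\]
The terms $o_P(1)$ do not depend on the estimator.
\end{lemma}

\begin{proof}
We first show that $f_w$ is multilinear. If $g$ is a nonzero polynomial, then $\E_jg$ is a polynomial in $\mu_j$ with the same leading form. Impose the conditions $\E_1g=0,\ \E_2g=0,\ldots$ one at a time on polynomials of degree at most $m-2$. Almost surely each condition lowers the dimension of the solution space, until it is zero. For large $d$ we have $r\ge\binom{d+m-2}{m-2}$, because $\alpha>0$. So \eqref{eq:jet} forces $\partial_a^2f_w=0$ for all $a$.

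Let $V_3'$ consist of the $w\in V_3$ for which $f_w$ has no terms of degree less than $m$. Its codimension is $O(K)$. On it, \eqref{eq:sys} gives $J^Tp_w=v$, so $\|p_w\|\ge\|p_w^\circ\|$. By \eqref{eq:inv} and \eqref{eq:codim}, restricting $\|p_w^\circ\|^2$ to $V_3'$ lowers its trace by only $O(1)=o(b_3)$. Lemma~\ref{lem:up} now gives the case $i=3$.

Let $i\in\{1,2\}$ and fix $0<\eta<(m-1)\kappa$. Let $E$ be the span of the eigenvectors of $B$ with eigenvalue at least $(m-1)\kappa-\eta$. By Lemma~\ref{lem:B}, $E$ has codimension $o_P(K)$. Let $V_i'$ consist of the $w\in V_i$ for which $f_w$ has no terms of degree less than $m-1$ and $q_w\in E$. Its codimension is at most $O(d^{m-2})+o_P(K)=o_P(K)$.

On $V_i'$, the first equation in \eqref{eq:sys} gives $\|q_w\|\ge\|q_w^\circ\|$. The bound for $q_w$ follows from \eqref{eq:q} and \eqref{eq:codim}. The second equation gives
\[
\|p_w\|\ge\|(J^TJ)^{-1/2}(v-Y^Tq_w)\|\ge\sqrt{(m-1)\kappa-\eta}\;\|q_w\|-\|(J^TJ)^{-1/2}v\| .
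\]
Apply Minkowski's inequality and \eqref{eq:small}, and let $\eta$ tend to zero sufficiently slowly.
\end{proof}

We compare these bounds with the least squares steps of \cite[Algorithm~5.1]{GNY24}. That algorithm uses, besides $m$, the least order $l$ with $n_l\ge r$. This order is $m-1$ when $\alpha>0$ and $d$ is large. We use $m-1$ for all $\alpha$.

\begin{alg}\label{alg}
(Local least squares, after Guo, Nie and Yang.)
\begin{itemize}
\item[Input:] The sample versions $\widehat F_m,\widehat F_{m-1}$ of \eqref{eq:F}, and a fixed $\lambda>0$.
\item[Step 1.] Let $(\hat x_j)$ be the local minimizer of $\|\widehat F_m-\sum_j\phi_m(x_j)\|^2$ near $(\omega_j^{1/m}\mu_j)$.
\item[Step 2.] Let $(\hat t_j)$ minimize $\|\widehat F_{m-1}-\sum_jt_j\phi_{m-1}(\hat x_j)\|^2$. Put $\hat\omega_j=\hat t_j^{\,m}$ and $\hat\mu_j=\hat x_j/\hat t_j$.
\item[Step 3.] Let $(\omega^*,\mu^*)$ be the nearby local minimizer, subject to $\sum_j\omega_j'=1$, of
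\[
\Big\|\widehat F_m-\sum_j\omega_j'\phi_m(\mu_j')\Big\|^2+\lambda\Big\|\widehat F_{m-1}-\sum_j\omega_j'\phi_{m-1}(\mu_j')\Big\|^2 .
\]
\item[Output:] The estimates $(\hat\omega,\hat\mu)$ and $(\omega^*,\mu^*)$.
\end{itemize}
\end{alg}

The tensor norms in \cite{GNY24} correspond to $\lambda=1/m$. Step~1 specifies a local solution. Generating polynomials supply a starting point in the range of ranks treated in \cite{GNY24}, and we make no claim about finding one beyond that range.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3), with $m\ge3$ fixed and $rd/\binom dm\to\alpha\in[0,1)$. Let $\rho_\omega^*,\rho_\mu^*$ be as in \eqref{eq:rhostar}, and fix $\eta>0$. With probability tending to one over the parameters, the following hold.
\begin{itemize}
\item[(i)] Every regular estimator of order $m$ of $(\omega,\mu)$ satisfies
\[
\rho_\omega\ge\rho_\omega^*-\eta,\qquad\rho_\mu\ge\rho_\mu^*-\eta .
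\]
\item[(ii)] Both outputs of Algorithm~\ref{alg} are regular and satisfy
\[
\rho_\omega\le\rho_\omega^*+\eta,\qquad\rho_\mu\le\rho_\mu^*+\eta .
\]
\end{itemize}
\end{theorem}

\begin{proof}
The number $c_m\pi_i+c_{m-1}\pi_i'$ equals $\chi\Gamma$ for $i=1,2$ and $\chi\kappa c_m$ for $i=3$. In view of \eqref{eq:rho}, we have to compare $\Tr_{V_i}\cE(f_w)$ with $b_i(c_m\pi_i+c_{m-1}\pi_i')$.

(i) For $\alpha=0$ the claim follows from $\cE\ge0$. For $\alpha>0$, the numbers $r$ and $K$ have the same order. By \eqref{eq:white}, on $V_i'$ we have
\[
\cE(f_w)\ge(c_m-o(1))\|p_w\|^2+(c_{m-1}-o(1))\|q_w\|^2 .
\]
Now apply Lemma~\ref{lem:low} and $\Tr_{V_i}\ge\Tr_{V_i'}$.

(ii) At the exact moments, the residuals in Steps 1 and 2 vanish. Their Jacobians are $J$ and $\Phi$ with rescaled columns, so they are injective by \eqref{eq:inv}. By the implicit function theorem, $(\hat\omega,\hat\mu)$ is regular.

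Its linearization depends on the data only through $J^T\widehat F_m$ and $\Phi^T\widehat F_{m-1}$. So the nonconstant part of its influence polynomial is $p+q$, with $p$ in the range of $J$ and $q$ in the range of $\Phi$. Steps 1 and 2 recover nearby parameters from \eqref{eq:F} even if the weights do not sum to one. Hence $p+q$ satisfies \eqref{eq:sys} with no added constant, and it equals $f_w^\circ$. By \eqref{eq:white} and Lemma~\ref{lem:up},
\begin{equation}\label{eq:attain}
\Tr_{V_i}\cE(f_w^\circ)=b_i\big(c_m\pi_i+c_{m-1}\pi_i'+o_P(1)\big)+o(K/r)\,O(b_ir/K).
\end{equation}
This proves the claim for $(\hat\omega,\hat\mu)$.

The system \eqref{eq:sys} is solvable for every $w$, so the Jacobian in Step~3 is injective and $(\omega^*,\mu^*)$ is regular. The linearization of a least squares solution at zero residual is a pseudoinverse. Consequently the parts $p_w,q_w$ of its influence polynomial minimize $\|p\|^2+\lambda^{-1}\|q\|^2$ among all pairs for which $p+q$ plus a constant satisfies \eqref{eq:jet}. In particular,
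\[
\|p_w\|^2+\lambda^{-1}\|q_w\|^2\le\|p_w^\circ\|^2+\lambda^{-1}\|q_w^\circ\|^2 .
\]
If $\alpha=0$, this shows directly that $p_w,q_w$ satisfy the conclusions of Lemma~\ref{lem:up}. If $\alpha>0$, the same follows by combining it with the two separate lower bounds of Lemma~\ref{lem:low}. So \eqref{eq:attain} also holds for this estimator.
\end{proof}

\begin{remark}
The loss comes from keeping only moments of order at most $m$, and not from the missing labels. For the same mixtures, Theorem~\ref{thm:main} with order $m+1$ has $\alpha=0$ and gives $\rho_\omega,\rho_\mu\to1$. In the other direction, no regular estimator of order $m$ exists for large $d$ if $\alpha>1$, because $rd$ exceeds the number of moments. Table~\ref{tab} evaluates \eqref{eq:rhostar} between these extremes.
\end{remark}

\begin{table}[h]
\centering
\begin{tabular}{ccccc}
\toprule
&\multicolumn{2}{c}{$m=3$}&\multicolumn{2}{c}{$m=4$}\\
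$\alpha$&$\rho_\omega^*$&$\rho_\mu^*$&$\rho_\omega^*$&$\rho_\mu^*$\\
\midrule
$0$&$1$&$1$&$1$&$1$\\
$0.1$&$1.40$&$1.19$&$3.02$&$1.43$\\
$0.5$&$7.60$&$3.07$&$29.0$&$5.50$\\
$0.9$&$97.4$&$23.7$&$364$&$48.5$\\
\bottomrule
\end{tabular}
\caption{The optimal variance ratios for equal weights and $s=1$.}\label{tab}
\end{table}

\section{Learning the Variances}\label{sc:var}

Only $(1+o(1))\,d\,n_{m-2}$ moments depend on the $rd$ variances. The relevant ratio is therefore $r/n_{m-2}$, and we assume that it tends to $\gamma\in[0,1)$. This implies $\alpha=0$.

Let $x_{-a}$ denote $x$ with coordinate $a$ deleted, and let $\widehat F^{(a)}$ be the sample average of $y_a^2\phi_{m-2}(y_{-a})$. With $(\hat\omega,\hat\mu)$ from Step~2 of Algorithm~\ref{alg}, let $(\hat\sigma_{ja}^2)_{j\le r}$ solve
\begin{equation}\label{eq:lsvar}
\min_{t\in\R^r}\Big\|\widehat F^{(a)}-\sum_j\hat\omega_j(\hat\mu_{ja}^2+t_j)\phi_{m-2}(\hat\mu_{j,-a})\Big\|^2 .
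\end{equation}
This is the last step of \cite[Algorithm~5.1]{GNY24} with the preceding refinement omitted. The nonnegativity constraints used there are inactive near the exact moments.

\begin{theorem}\label{thm:var}
Assume (A1)--(A3), with $m\ge3$ fixed and $r/\binom d{m-2}\to\gamma\in[0,1)$. Fix $\eta>0$. With probability tending to one over the parameters, the following hold.
\begin{itemize}
\item[(i)] Every regular estimator of order $m$ of the variances satisfies
\[
\rho_\Sigma\ge1+\chi s^{m-2}\frac\gamma{1-\gamma}-\eta .
\]
\item[(ii)] The estimator \eqref{eq:lsvar} is regular and satisfies
\[
\rho_\Sigma\le1+\chi c'\frac\gamma{1-\gamma}+\eta,\qquad c':=\frac{3(1+2s+s_2)\big((1+s)^{m-2}-1\big)}{2s_2}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
For $\zeta\in\R^{r\times d}$, let $f_\zeta$ be the influence polynomial of $\sum_{j,a}\omega_j\zeta_{ja}\hat\sigma_{ja}^2$. As in \eqref{eq:jet},
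\[
\E_jf_\zeta=0,\qquad\E_j\nabla f_\zeta=0,\qquad\E_j\partial_a^2f_\zeta=2\zeta_{ja}.
\]
The terms of \eqref{eq:herm} with $\beta=2e_a$, $a\in[d]$, sum to $2\sum_{j,a}\omega_j\sigma_{ja}^4\zeta_{ja}^2$, the variance for labelled samples. Let $\cE'$ be $\cE$ without these terms. Taking traces for the norm $|\zeta|^2=\sum_{j,a}r\omega_j\zeta_{ja}^2$, we get
\begin{equation}\label{eq:rhovar}
\rho_\Sigma=1+\frac{\Tr\cE'(f_\zeta)}{2d(s_2+o_P(1))}.
\end{equation}

(i) We may assume $\gamma>0$. Apart from $O(d^{m-2})$ exceptions, a monomial of degree at most $m$ is multilinear or equals $y_a^2y^S$ with $|S|=m-2$ and $a\notin S$. So there is a subspace $V'$ of codimension $O(d^{m-2})$ on which
\[
f_\zeta=\sum_ay_a^2g_a(y)+\text{a multilinear polynomial},
\]
where $g_a$ is a multilinear form of degree $m-2$ in $y_{-a}$. Put $\Psi:=[\phi_{m-2}(\mu_j)]_{j\le r}$, and let $\zeta_a$ be the $a$th column of $\zeta$. Then $\Psi^Tg_a=\zeta_a$, so $\|g_a\|^2\ge\zeta_a^T(\Psi^T\Psi)^{-1}\zeta_a$. By Lemma~\ref{lem:gram} and \eqref{eq:codim},
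\[
\Tr_{V'}\sum_a\|g_a\|^2\ge d\Big(\frac{\chi\gamma}{1-\gamma}-o_P(1)\Big)-O(1).
\]
The exponent $\beta$ of $y_a^2y^S$ contributes $2(g_a)_S^2\sum_j\omega_j\sigma_{ja}^4\sigma_j^{2S}$ to $\cE'(f_\zeta)$. By the scalar case of Lemma~\ref{lem:avg}, all these sums over $j$ equal $s_2s^{m-2}+o(1)$ w.o.p. Substitution in \eqref{eq:rhovar} proves (i).

(ii) Put $\Psi_a:=[\phi_{m-2}(\mu_{j,-a})]_{j\le r}$. By Lemma~\ref{lem:gram}(i) in dimension $d-1$, w.o.p.\ every $\Psi_a$ is injective. So the estimator is regular.

Fix $i$ and $a$, and let $g:=\Psi_a(\Psi_a^T\Psi_a)^{-1}e_i$, a form in $y_{-a}$ with $g(\mu_j)=\delta_{ij}$. The estimates below hold w.o.p., uniformly in $i$ and $a$. Lemma~\ref{lem:gram}(i) gives $n_{m-2}\|g\|^2\le\frac1{1-\gamma}+o(1)$. Linearizing \eqref{eq:lsvar} shows that the influence polynomial of $\omega_i\hat\sigma_{ia}^2$ is $y_a^2g-f_w^\circ$, where
\begin{align*}
u_j&=\E_j[y_a^2g]=\delta_{ij}(\mu_{ia}^2+\sigma_{ia}^2),\\
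v_j&=\E_j\nabla(y_a^2g)=(\mu_{ja}^2+\sigma_{ja}^2)\nabla g(\mu_j)+2\delta_{ij}\mu_{ia}e_a .
\end{align*}

Regard $\|\nabla g(\mu_j)\|^2$ and $\E_j[y_a^4]\Var_j(g)$ as quadratic forms in the coefficients of $g$. Their matrices have means $(m-2)I$ and $2s_2c'I$, and their $(S,S')$ entries vanish when $S\cap S'=\emptyset$. Lemma~\ref{lem:avg} with $D=O(d^{m-3})$ gives
\begin{equation}\label{eq:g}
\sum_j\|\nabla g(\mu_j)\|^2=O(1),\qquad
r\sum_j\omega_j\E_j[y_a^4]\Var_j(g)\le\frac{2s_2c'\gamma}{1-\gamma}+o(1).
\end{equation}
Thus $\|v\|^2\lesssim1$. Euler's identity gives $\ell_j=2\delta_{ij}\sigma_{ia}^2$, so $\|\ell\|^2\lesssim1$. By \eqref{eq:white} and \eqref{eq:crude}, $r\cE(f_w^\circ)\lesssim d^{m-2}/K=O(1/d)$.

Every nonzero term of $\cE'(y_a^2g)$ differentiates $g$ at least once. Hence $r\cE'(y_a^2g)$ is at most the left side of the second estimate in \eqref{eq:g}. Since $\sqrt{\cE'}$ is a seminorm,
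\[
r\cE'(y_a^2g-f_w^\circ)\le\frac{2s_2c'\gamma}{1-\gamma}+o(1).
\]
Divide by $r^2\omega_i$, sum over $i$ and $a$, and substitute in \eqref{eq:rhovar}.
\end{proof}

\begin{remark}
The ranks allowed by \cite[Theorem~3.7]{GNY24} are $O(d^{\lfloor(m-1)/2\rfloor})$. For $m\ge4$ they give $\alpha=\gamma=0$. In this whole range, Algorithm~\ref{alg} and \eqref{eq:lsvar} have $\rho_\omega,\rho_\mu,\rho_\Sigma\to1$, so even the labels would not lower the asymptotic variance to leading order. For $m=3$ the largest rank is $r\sim d/2$, which gives $\alpha=0$ and $\gamma=1/2$. The weights and means are still estimated efficiently, but every regular estimator of order three has $\rho_\Sigma\ge1+\chi s-o_P(1)$.
\end{remark}

\section{Conclusion}
For random diagonal mixtures satisfying (A1)--(A3) and $\alpha<1$, Theorem~\ref{thm:main} gives the least asymptotic variance with which a regular estimator of order $m$ can recover the weights and means. Unweighted least squares on two incomplete tensors already reaches it, so optimal weighting and the discarded moments bring no gain to leading order. Theorem~\ref{thm:var} shows that the variances lose efficiency at $r\asymp d^{m-2}$, a factor $d$ earlier than the means.

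The two constants in Theorem~\ref{thm:var} do not match, and the sharp one remains open. Our results also take $N\to\infty$ before $d\to\infty$. It would be useful to know how large $N$ must be for the formulas to describe the error of a finite sample.

\end{document}
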